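# Perfect Recovery of Low-pass Time-vertex Graph Signals below the Joint Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable sampling of a jointly bandlimited continuous time-vertex graph signal requires a total rate of at least the joint bandwidth $B$. We study how far this rate can be lowered for low-pass signals when only perfect recovery from noiseless point samples is required. Rates are measured by upper uniform density, and the sampling instants are otherwise arbitrary. Suppose that $r$ graph frequencies have the same temporal bandwidth and that $n$ vertices are sampled. For the $r$ lowest frequencies of a path graph, the infimum of the rates is exactly $nB/(r(n-r+1))$. For almost every weighted complete graph, the same formula holds for $r\le n\le r+2$, and then the gain stalls: if $r\to\infty$ and $2\le n-r=o(r)$, the infimum is $(1/3+o(1))B$. On these graphs it is at least $B/(48\ln(en/r))$ for every $n$. For unequal bandwidths on these graphs, it is within a factor $O(\log n)$ of the area of the largest rectangle inside the joint spectral support.

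**Highlights**

- Low-pass signals on a graph can be recovered perfectly, though not stably, below the joint bandwidth.
- We find the exact threshold on path graphs when the bandwidths decrease with the graph frequency.
- For generic graphs, equal bandwidths, and between two and $o(r)$ spare vertices, the sharp asymptotic threshold is one third of the joint bandwidth.

## 1. Introduction

Graph signal processing describes data on a network through the eigenvectors of a graph Laplacian. When every vertex carries a function of time, the data form a continuous time-vertex graph signal (CTVGS), whose spectrum has a graph component and a temporal component [2,3]. Sampling theory asks how many observations determine such a signal when it is jointly bandlimited (JBL).

Sampling the two domains separately uses the total rate $B_{\mathcal G}B_{\mathcal T}$, the product of the two projection bandwidths [3]. Building on Venkataramani and Bresler [4], Sheng *et al.* [1] show that stable sampling needs a total rate of at least the joint bandwidth $B$. They attain this rate with a bank of ideal filters.

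The rate $B$ has also been stated as the minimum for perfect recovery of low-pass CTVGS, without a stability hypothesis; see [5] and [6, Theorem 1]. On a single vertex this is correct for sets with a uniform density, since no set of upper uniform density below the Nyquist rate determines a low-pass signal [7]. Landau [8] found that slightly perturbed grids can determine signals whose spectra are large and disconnected. Ulanovskii [9] extended this to several variables, and further scalar results appear in [10,11]. For vector-valued exponentials, [12] gives density bounds for Riesz-type inequalities.

In this paper, we show that Landau's phenomenon occurs on graphs even when every temporal spectrum is one centered interval, and we find its limits. Thus the stability hypothesis in [1] cannot be removed, and the statement in [6] needs an additional hypothesis. The contributions are as follows.

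- We prove a lower bound for perfect recovery of low-pass CTVGS on every graph (Theorem 1). It is exact on paths when the bandwidths decrease with the graph frequency. It is also exact for equal bandwidths and at most two spare vertices, if the eigenvectors are in general position (Theorem 3).
- We prove a much stronger lower bound on generic graphs, for arbitrary sampling instants (Theorem 2). This is the main result. It gives the sharp constant $1/3$ for equal bandwidths and few spare vertices (Corollary 1).
- For all low-pass supports on generic graphs, we determine the threshold up to a logarithmic factor (Corollary 2).

Our constructions take the exponentially small perturbations, and the Taylor argument that goes with them, from [8–10]. The main lower bound turns a sampling set into an inequality for polynomials. We then differentiate these polynomials with respect to generic parameters, an idea used for Seshadri constants by Ein, Küchle and Lazarsfeld [13].

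Sections 2 and 3 give the model and the problem. Section 4 proves the lower bounds, and Section 5 presents the sampling schemes. Section 6 contains examples, and Section 7 concludes.

## 2. Models

Let $\mathcal G$ be an undirected weighted graph with $N$ vertices. Fix $r$ real orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_r$ of its Laplacian, and widths $W_1\ge\dots\ge W_r>0$. Let $PW_W$ be the space of functions in $L^2(\mathbb R)$ with spectrum in $[-W/2,W/2]$ Hz. These are the square integrable entire functions of exponential type at most $\pi W$. Their derivatives belong to $PW_W$ and are bounded on $\mathbb R$.

**Definition 1.** The space of low-pass JBL CTVGS is
$$\mathcal{BL}=\Big\{\mathbf X(v,t)=\sum_{i=1}^r\mathbf u_i(v)F_i(t):\ F_i\in PW_{W_i}\Big\}.$$
The support is *flat* if $W_1=\dots=W_r$.

In the notation of [1], $B_{\mathcal G}=r$, $B_{\mathcal T}=W_1$ and $B=\sum_iW_i$. The largest rectangle inside the joint spectral support has area
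$$B_\square=\max_k kW_k\le B.$$

Let $V_k\subseteq\mathbb R^N$ be the span of $\mathbf u_1,\dots,\mathbf u_k$. Then $\mathbf xF\in\mathcal{BL}$ whenever $\mathbf x\in V_k$ and $F\in PW_{W_k}$. A $k$-dimensional subspace is in *general position* if none of its nonzero vectors has $k$ zero entries.

We write $\mathrm j=\sqrt{-1}$ and $z=t+\mathrm jy$. The product $\mathbf a\cdot\mathbf b$ is bilinear, and a *form* is a homogeneous polynomial.

## 3. Problem Formulation

A sampling set $\mathcal S$ assigns a set of instants $\mathcal S_v\subset\mathbb R$ to each vertex. No filter is applied. The rate at $v$ and the total rate are
$$d_v=\limsup_{L\to\infty}\ \sup_t\frac{|\mathcal S_v\cap[t,t+L)|}{L},\qquad R(\mathcal S)=\sum_vd_v .$$
For all the sets constructed below, $R(\mathcal S)/N$ equals the density $D(\mathcal S)$ of [1]. The supremum over $t$ is needed for a meaningful lower bound, because a set can have density zero on centered windows and still determine every bandlimited function [14].

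**Definition 2.** $\mathcal S$ is a *uniqueness set* if the only signal in $\mathcal{BL}$ vanishing on $\mathcal S$ is zero. For $r\le n\le N$, let $\rho_n$ be the infimum of $R(\mathcal S)$ over the uniqueness sets that use at most $n$ vertices.

A uniqueness set permits perfect recovery. Indeed, enumerate the samples and take the signal of least energy that fits the first $\nu$ of them. This is the orthogonal projection of $\mathbf X$ onto the span of the first $\nu$ sampling kernels, and it converges to $\mathbf X$ in $L^2$. When $R(\mathcal S)<B$, the recovery is necessarily unstable [1, Corollary 1]. Our goal is to determine $\rho_n$.

## 4. Lower Bounds for Perfect Recovery of CTVGS

### 4.1. Arbitrary graphs

For a nonzero polynomial $P$ on $\mathbb C^k$, let $\deg_{\mathbf a}P$ be the degree of $P(\mathbf x+s\mathbf a)$ in $s$. Thus $\deg_{\mathbf a}P<p$ if and only if $(\mathbf a\cdot\nabla)^pP=0$.

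**Lemma 1.** Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb C^k$, and let $\mathcal S_1,\dots,\mathcal S_n$ have finite rates $d_v$. Suppose that zero is the only $\mathbf F\in(PW_W)^k$ such that $\mathbf a_v\cdot\mathbf F$ vanishes on $\mathcal S_v$ for every $v$. Then there is a nonzero $\mathbf g\in\mathbb C^k$ such that every form $P$ with $P(\mathbf g)\ne0$ satisfies
$$W\deg P\le\sum_vd_v\deg_{\mathbf a_v}P.\tag{1}$$

The proof is given in Appendix A. For $k=1$, (1) is the classical scalar bound, and this case already gives the following theorem.

**Theorem 1.** On every graph,
$$\rho_n\ge n\max_{k\le r}\frac{W_k}{n-k+1}.\tag{2}$$

*Proof.* Consider a uniqueness set of finite rate on $n$ vertices, some of which may have no samples. Choose a nonzero $\mathbf x\in V_k$ vanishing at the $k-1$ of these vertices with the highest rates. Apply Lemma 1 to the signals $\mathbf xF$, $F\in PW_{W_k}$. It shows that the other $n-k+1$ rates sum to at least $W_k$. Their sum is at most $(n-k+1)R(\mathcal S)/n$. ∎

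### 4.2. Generic graphs

To get more from (1), we need forms of high degree that have low degree in each direction $\mathbf a_v$. For a configuration $\mathbf A=(\mathbf a_1,\dots,\mathbf a_n)$ in $\mathbb C^k$ and integers $m,p\ge1$, let
$$K_{m,p}(\mathbf A)=\{\text{forms }P\text{ of degree }m:\ (\mathbf a_v\cdot\nabla)^pP=0\text{ for all }v\}.$$
Call $\mathbf A$ *typical* if, for all $m$ and $p$, the dimension of $K_{m,p}(\mathbf A)$ is the least possible among configurations of $n$ vectors in $\mathbb C^k$. This property is preserved by a change of basis and by rescaling the individual vectors.

**Definition 3.** A $k$-dimensional subspace $V\subseteq\mathbb R^N$ is *generic* if it is in general position and has the following property. For all disjoint vertex sets $\Theta,\Theta'$ with $|\Theta|<k\le|\Theta|+|\Theta'|$, the rows indexed by $\Theta'$ of a basis matrix of
$$V^\Theta=\{\mathbf x\in V:\mathbf x|_\Theta=0\}$$
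form a typical configuration.

**Lemma 2.** For almost every choice of positive weights on the complete graph, the span of each nonempty set of Laplacian eigenvectors is generic.

*Proof.* The space $K_{m,p}(\mathbf A)$ is the kernel of a matrix with polynomial entries in $\mathbf A$. Hence the configurations that are not typical lie in a countable union of proper algebraic sets.

Let $V$ be the column space of a real Gaussian $N\times k$ matrix. Conditionally on the rows in $\Theta$, the configuration in Definition 3 is again Gaussian in a suitable basis. So a uniformly random subspace is almost surely generic.

Such a subspace can also be obtained by choosing a Gaussian vector $\mathbf c$ and then a random subspace containing $\mathbf c$ or, if $k<N$, orthogonal to $\mathbf c$. An invertible diagonal scaling reduces either case to $\mathbf c=\mathbf 1$, and it preserves genericity and null sets. By Fubini's theorem, almost every subspace containing $\mathbf 1$ is generic, and so is almost every subspace of $\mathbf 1^\perp$.

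Finally, the edge weights linearly parametrize an open set of symmetric operators on $\mathbf 1^\perp$. Lebesgue measure on these operators is equivalent to an orthogonally invariant Gaussian measure. Under that measure the eigenvalues are simple, and the span of the eigenvectors with any given indices is uniformly distributed. The remaining eigenvector is $\mathbf 1$. ∎

We have no control over the point $\mathbf g$ in Lemma 1, and all of $K_{m,p}(\mathbf A)$ may vanish there. The next lemma overcomes this at a small cost.

**Lemma 3.** Suppose that $\mathbf A$ is typical and $K_{m,p}(\mathbf A)\ne0$. For every $\mathbf g\ne0$, there are a form $\tilde P$ of degree $m$ and integers $e_v\ge0$ such that
$$\tilde P(\mathbf g)\neq0,\qquad\deg_{\mathbf a_v}\tilde P<p+e_v,\qquad\sum_ve_v\le m .$$

*Proof.* For $\mathbf A'$ near $\mathbf A$, the space $K_{m,p}(\mathbf A')$ has constant dimension. It therefore has a basis $\{P^\alpha_{\mathbf A'}\}$ that depends holomorphically on $\mathbf A'$.

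Take a nonzero $P\in K_{m,p}(\mathbf A)$ and a matrix $\mathbf M$ with $P(\mathbf{Mg})\ne0$. Put $\mathbf T_s=\mathbf I+s\mathbf M$ and $\mathbf A(s)=(\mathbf T_s^{-1}\mathbf a_v)_v$. For small $s$ we have $P\circ\mathbf T_s\in K_{m,p}(\mathbf A(s))$, so
$$P(\mathbf g+s\mathbf{Mg})=\sum_\alpha c_\alpha(s)P^\alpha_{\mathbf A(s)}(\mathbf g)$$
with bounded coefficients. The left side is a polynomial of degree exactly $m$, so it is not $O(s^{m+1})$ as $s\to0$. Hence some function $\mathbf A'\mapsto P^\alpha_{\mathbf A'}(\mathbf g)$ has a nonzero partial derivative of order at most $m$ at $\mathbf A$.

Let $\tilde P$ be that derivative of $P^\alpha_{\mathbf A'}$ at $\mathbf A$, and let $e_v$ be the number of differentiations in the coordinates of $\mathbf a'_v$. It remains to bound the directional degrees.

Write $D_v=\mathbf a_v'\cdot\nabla$, and suppose that a holomorphic family of forms satisfies $D_v^qQ=0$. If $\partial$ is the derivative in the $l$-th coordinate of $\mathbf a'_v$, then
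$$qD_v^{q-1}\partial_{x_l}Q+D_v^q\,\partial Q=0 .$$
Applying $D_v$ gives $D_v^{q+1}\partial Q=0$. Derivatives in the other vectors commute with $D_v$. By induction, $(\mathbf a_v\cdot\nabla)^{p+e_v}\tilde P=0$. ∎

**Lemma 4.** Suppose that $\mathbf a_1,\dots,\mathbf a_n$ span $\mathbb C^k$, and let $\sigma=\sup\{m/p:K_{m,p}(\mathbf A)\ne0\}$. Then
$$\sigma\ge\frac k2-\sqrt{\frac k2\ln\binom nk}\qquad\text{and}\qquad\sigma\ge\frac{k}{8\ln(en/k)}.$$

The proof is a dimension count and is given in Appendix B.

**Theorem 2.** Let $k\le r\le n\le N$. If $V_k$ is generic, then
$$\rho_n\ge\frac{W_k}{3}\left(k-\sqrt{2k\ln\binom nk}\right)\tag{3}$$
and
$$\rho_n\ge\frac{kW_k}{48\ln(en/k)}.\tag{4}$$

*Proof.* Put $W=W_k$, and let $\mathcal S$ be a uniqueness set of finite rate on $n$ vertices. Let $\Theta$ consist of those with $d_v\ge W/3$, and let $\Theta'$ consist of the others. If $|\Theta|\ge k$, then $R(\mathcal S)\ge kW/3$, which is at least both bounds.

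Otherwise, put $k'=k-|\Theta|$ and $n'=n-|\Theta|$. Let $\mathbf A=(\mathbf a_v)_{v\in\Theta'}$ be the rows indexed by $\Theta'$ of a basis matrix of $V_k^\Theta$. This configuration is typical, and it spans $\mathbb C^{k'}$ by general position.

Multiplying any $\mathbf F\in(PW_W)^{k'}$ by the basis matrix gives a signal in $\mathcal{BL}$ that is identically zero on $\Theta$. Hence $\mathbf A$ and the sets $\mathcal S_v$, $v\in\Theta'$, satisfy the hypothesis of Lemma 1.

Let $R'=\sum_{v\in\Theta'}d_v$. Whenever $K_{m,p}(\mathbf A)\neq0$, we can apply (1) to the form from Lemma 3 and obtain
$$mW\le\sum_{v\in\Theta'}(p+e_v)d_v\le pR'+mW/3 .$$
Thus $R'\ge2\sigma W/3$, and
$$R(\mathcal S)\ge\frac W3\big(|\Theta|+2\sigma\big).\tag{5}$$

Since $\binom{n'}{k'}\le\binom nk$, the first bound of Lemma 4 gives (3).

If $|\Theta|\ge k/2$, then (5) gives $R(\mathcal S)\ge kW/6$. If not, then $k'>k/2$ and $\ln(en'/k')\le2\ln(en/k)$, so Lemma 4 gives $\sigma\ge k/(32\ln(en/k))$. In both cases (4) follows. ∎

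## 5. Sampling and Reconstruction below the Joint Bandwidth

Both schemes in this section rely on the following version of the argument in [8–10].

**Lemma 5.** Let $Q(z)=\prod_{\alpha=1}^q(\cos\pi dz-x_\alpha)$, where $d>0$ and the numbers $x_\alpha\in(-1,1)$ need not be distinct. Let $H\in PW_W$ with $W<qd$. Suppose that $|H^{(l)}(\lambda)|\le Ce^{-|\lambda|}$ at every zero $\lambda$ of $Q$, for all $l$ less than its multiplicity. Then $H=0$.

*Proof.* The function $Q$ is periodic and has only real zeros. We have $|Q(z)|\ge ce^{\pi qd|y|}$ when $|y|\ge1$ or $t\in\mathbb Z/d$. The function $H(z)e^{-\pi W|y|}$ is bounded, and it tends to zero as $|t|\to\infty$ for each fixed $y$. Define
$$\psi(s)=\sum_\lambda\operatorname*{Res}_{z=\lambda}\frac{H(z)e^{\mathrm jsz}}{Q(z)} .$$
Each term is $e^{\mathrm js\lambda}$ times a polynomial in $s$ of degree less than $q$, with coefficients $O(e^{-|\lambda|})$. Hence $\psi$ is analytic for $|\operatorname{Im}s|<1$.

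Let $s$ be real with $|s|<\pi(qd-W)$. For an integer $\nu\ge1$, the sum of the residues in $|t|<\nu/d$ is given by integrals over the two lines $t=\pm\nu/d$. These tend to zero by dominated convergence. So $\psi$ vanishes on an interval, and therefore on $\mathbb R$.

By uniqueness of the Fourier transform of tempered distributions, all the principal parts of $H/Q$ vanish. Thus $H/Q$ is entire. It is bounded for $|y|\ge1$ and on the lines $t\in\mathbb Z/d$, hence everywhere by the maximum principle. It tends to zero as $y\to\infty$, so it is zero by Liouville's theorem. ∎

### 5.1. Sweep sampling scheme

#### 5.1.1. Sampling

Suppose that on a set $\Theta$ of $n\ge r$ vertices we can write
$$\mathbf u_i(v)=w_v\,p_i(x_v),\qquad i=1,\dots,r,\tag{6}$$
where $w_v\ne0$, the numbers $x_v\in(-1,1)$ are distinct, and $p_i$ is a polynomial of degree $i-1$. For a flat support, $\mathcal{BL}$ depends on the eigenvectors only through $V_r$, so any basis of $V_r$ may be used in (6).

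Choose $d>\max_iW_i/(n-i+1)$ and $\varepsilon>0$, and set
$$\mathcal S_v=\{\lambda+\varepsilon e^{-|\lambda|}:\ \cos\pi d\lambda=x_v\},\qquad v\in\Theta.\tag{7}$$
Every vertex in $\Theta$ has rate $d$. For small $\varepsilon$, all the sampling instants are uniformly separated.

#### 5.1.2. Recovery

**Lemma 6.** Under (6), the set (7) is a uniqueness set.

*Proof.* Suppose that $\mathbf X$ vanishes on $\mathcal S$, and define
$$H_l(z)=\sum_ip_i(\cos\pi dz)F_i^{(l)}(z),\qquad l\ge0 .$$
Then $H_l\in PW_W$ with $W=\max_i(W_i+(i-1)d)<nd$. Whenever $\cos\pi d\lambda=x_v$, we have $\partial_t^l\mathbf X(v,\lambda)=w_vH_l(\lambda)$.

We show by induction that every $H_l$ is zero. Suppose that those of order less than $l$ are zero, and put $\eta=\varepsilon e^{-|\lambda|}$. Taylor's formula gives
$$0=\mathbf X(v,\lambda+\eta)=w_vH_l(\lambda)\eta^l/l!+O(\eta^{l+1}),$$
uniformly in $\lambda$. Thus $H_l(\lambda)=O(e^{-|\lambda|})$, and Lemma 5 with $q=n$ gives $H_l=0$.

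For $v\in\Theta$, all derivatives of the entire function $\mathbf X(v,\cdot)$ now vanish at a point, so $\mathbf X(v,\cdot)=0$. For each $t$, the polynomial $\sum_iF_i(t)p_i$ has degree less than $r$ and has $n$ zeros. Hence every $F_i$ is zero. ∎

**Theorem 3.** Equality holds in (2) in each of the following cases.

(i) $\mathcal G$ is the unweighted path, $\mathbf u_i$ belongs to the $i$-th smallest eigenvalue, and $r\le n\le N$.

(ii) The support is flat, $V_r$ is in general position, and $r\le n\le\min(r+2,N)$.

*Proof.* By Theorem 1 and Lemma 6, it suffices to verify (6).

(i) The eigenvector $\mathbf u_i(v)$ is proportional to $\cos((i-1)\pi(v-\frac12)/N)$. So (6) holds on any $n$ vertices, with $x_v=\cos(\pi(v-\frac12)/N)$ and multiples of the Chebyshev polynomials.

(ii) Restrict $V_r$ to any $n$ vertices, and let $Z\subseteq\mathbb R^n$ be the orthogonal complement of the restriction. It has dimension $n-r$. By general position, each nonzero vector of $Z$ has at least $r+1$ nonzero entries.

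If $n=r+2$, choose a basis $\mathbf c,\mathbf c'$ of $Z$ such that $\mathbf c$ has no zero entry. The ratios $x_v=c'_v/c_v$ are distinct, and we scale $\mathbf c'$ so that they lie in $(-1,1)$. If $n=r+1$, let $\mathbf c$ span $Z$, and if $n=r$, let $\mathbf c=\mathbf 1$. In these two cases choose any distinct $x_v\in(-1,1)$.

As in the duality of generalized Reed–Solomon codes, put
$$w_v=\Big(c_v\prod_{v'\ne v}(x_v-x_{v'})\Big)^{-1}.$$
Lagrange interpolation gives $\sum_vc_vw_vx_v^l=0$ for $0\le l\le n-2$. Hence the $r$ independent vectors $(w_vx_v^{i-1})_v$ are orthogonal to $Z$. They are therefore the restrictions of a basis of $V_r$. ∎

On a generic graph, the first two spare vertices give asymptotically all the gain that $o(r)$ spare vertices can give.

**Corollary 1.** Suppose that the support is flat, $V_r$ is generic, and $r+2\le n\le N$. Then
$$\frac13\left(1-\sqrt{\frac2r\ln\binom nr}\right)\le\frac{\rho_n}{B}\le\frac13\left(1+\frac2r\right).$$
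In particular, $\rho_n/B\to1/3$ when $r\to\infty$ and $2\le n-r=o(r)$.

*Proof.* The lower bound is (3) with $k=r$. Theorem 3(ii) gives $\rho_n\le\rho_{r+2}=(r+2)B_{\mathcal T}/3$. Finally, $\ln\binom nr=o(r)$ when $n-r=o(r)$. ∎

General position alone does not suffice for the lower bound. The path satisfies it, and there $\rho_n/B\to0$ whenever both $r$ and $n-r$ tend to infinity.

### 5.2. Cluster sampling scheme

For unequal bandwidths, a gain is possible with only $B_{\mathcal G}$ vertices, the number used in [1].

**Theorem 4.** If $V_1,\dots,V_r$ are in general position, then $\rho_r\le B_\square$.

The following scheme proves the theorem.

#### 5.2.1. Sampling

Let $M\ge2r$ be a multiple of $r$. Put $d=B_\square/(M-r)$ and $q_k=\lfloor M/k\rfloor$. Since $q_k>(M-r)/k$, we have $q_kd>W_k$ for all $k\le r$.

Let $v_1,\dots,v_M$ run cyclically through $r$ distinct vertices. Choose distinct $\tau_1,\dots,\tau_M\in(0,1)$ such that, for every $k\le r$, the $M\times kq_k$ matrix
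$$\big[\mathbf u_i(v_\alpha)\tau_\alpha^l\big]_{\alpha;\ i\le k,\ 0\le l<q_k}\tag{8}$$
has full column rank.

Almost every choice works. Indeed, fix $k$ and let $\tau$ be constant on each of $q_k$ disjoint blocks of $k$ consecutive indices, with different values on different blocks. Then (8) has full column rank, by general position and the Vandermonde determinant. So one of its maximal minors is a nonzero polynomial in $\tau$.

Sample $v_\alpha$ at $\lambda+\tau_\alpha e^{-|\lambda|}$ for every $\lambda\in(\mathbb Z+\frac12)/d$. The total rate is $Md$, which tends to $B_\square$ as $M\to\infty$.

#### 5.2.2. Recovery

Suppose that a nonzero $\mathbf X$ vanishes on these samples. Let $k$ be the largest index with $F_k\neq0$, and put $\eta=e^{-|\lambda|}$. Taylor's formula gives
$$\sum_{i\le k}\sum_{l<q_k}\mathbf u_i(v_\alpha)\tau_\alpha^l\,\frac{\eta^lF_i^{(l)}(\lambda)}{l!}=O(\eta^{q_k}),\qquad\alpha=1,\dots,M.$$
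Since (8) has a left inverse, $F_k^{(l)}(\lambda)=O(\eta)$ for $l<q_k$. Lemma 5 with $Q=(\cos\pi dz)^{q_k}$ gives $F_k=0$, a contradiction. ∎

Combining Theorem 4 with (4) gives the following.

**Corollary 2.** If $V_1,\dots,V_r$ are generic, then for $r\le n\le N$,
$$\frac{B_\square}{48\ln(en)}\le\rho_n\le B_\square .$$

## 6. Examples

*Two vertices.* Take one edge, with $W_1=2$ for the constant eigenvector and $W_2=1$ for the other. Separate sampling uses rate $4$, and stable sampling needs rate $3$. Theorem 3 gives $\rho_2=2$.

*A triangular support.* On the path, let $r=N$ and $W_k=N-k+1$. Then $B=N(N+1)/2$, whereas $\rho_N=N$. Any total rate above the Nyquist rate of a single vertex suffices for the whole signal.

*A hyperbolic support.* Let $W_k=1/k$, and suppose that all $V_k$ are in general position. Theorems 1 and 4 give $\rho_n=1$ for $r\le n\le N$, whereas $B>\ln r$. So $B/\rho_n$ is unbounded on generic graphs as well.

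*Flat supports.* Table 1 collects the consequences of Theorems 2 and 3.

**Table 1.** Infimum of the total rate for a flat support, with $r\ge3$ and $n\le N$. The path column refers to the $r$ lowest graph frequencies.

| Sampled vertices $n$ | Stable recovery | Perfect recovery, path | Perfect recovery, generic $V_r$ |
|---|---|---|---|
| $r$ | $B$ | $B$ | $B$ |
| $r+1$ | $B$ | $(r+1)B_{\mathcal T}/2$ | $(r+1)B_{\mathcal T}/2$ |
| $r+2$ | $B$ | $(r+2)B_{\mathcal T}/3$ | $(r+2)B_{\mathcal T}/3$ |
| $r+s$, $2\le s=o(r)$ | $B$ | $(r+s)B_{\mathcal T}/(s+1)$ | $(1/3+o(1))B$ |
| $2r-1$ | $B$ | less than $2B_{\mathcal T}$ | at least $B/82$ |

## 7. Conclusion

For low-pass CTVGS, the joint bandwidth is a lower bound for stable recovery but not for perfect recovery. We found the exact threshold on paths with decreasing bandwidths. On generic graphs with flat support and between two and $o(r)$ spare vertices, the threshold is asymptotically $B/3$.

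We do not know whether the constant $1/3$ remains sharp for arbitrarily many spare vertices, or whether the logarithm in Corollary 2 can be removed. Supports that are not low-pass also remain open.

## Appendix A. Proof of Lemma 1

*Step 1: approximate dependencies.* Some $\mathbf a_v$ is nonzero, say $\mathbf a_1$. Choose $\lambda_0\in\mathbb R\setminus\bigcup_v\mathcal S_v$. By hypothesis, the sampling functionals span a dense subspace of the dual of $(PW_W)^k$. In particular, they approximate the functional $\mathbf F\mapsto-\mathbf a_1\cdot\mathbf F(\lambda_0)$. So there are finitely supported vector measures
$$\boldsymbol\mu_\nu=\mathbf a_1\delta_{\lambda_0}+\sum_v\sum_{\lambda\in\mathcal S_v}c_{\nu,v,\lambda}\,\mathbf a_v\delta_\lambda$$
and numbers $\varepsilon_\nu\to0$ such that
$$\Big\|\int h\,d\boldsymbol\mu_\nu\Big\|\le\varepsilon_\nu\|h\|_2\qquad(h\in PW_W).\tag{9}$$
Add $\lambda_0$ to $\mathcal S_1$, which does not change $d_1$. The set $\Lambda=\bigcup_v\mathcal S_v$ has a bounded number of points in each unit interval. Define
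$$\mathbf G_\nu(z)=\int\frac{d\boldsymbol\mu_\nu(\lambda)}{z-\lambda},\qquad M_\nu=\sup_{|y|\ge1}\|\mathbf G_\nu(z)\| .$$
By the maximum principle, the supremum is attained at a point $z_\nu=t_\nu+\mathrm jy_\nu$ with $|y_\nu|=1$. Passing to a subsequence, we may assume that $\mathbf G_\nu(z_\nu)/M_\nu$ converges to a unit vector $\mathbf g$. All constants below are independent of $\nu$.

*Step 2: bounds near the real axis.* In the strip $|y|\le1$, the function $\tanh(\pi(z-\lambda)/4)$ is holomorphic and has a simple zero at $\lambda$. Its modulus is at most one, with equality on the boundary. Multiply $\mathbf G_\nu$ by the factors belonging to its poles and apply the maximum principle. This gives
$$\|\mathbf G_\nu(z)\|\prod_{\lambda\in\Lambda}\Big|\tanh\frac{\pi(z-\lambda)}4\Big|\le M_\nu\qquad(|y|\le1).$$
Each factor is at least $\tanh(\pi|t-\lambda|/4)$ and at least $\tan(\pi|y|/4)$. Hence the product is bounded below for $\frac12\le|y|\le1$. We may also let $z\to\lambda_0$, where $\mathbf G_\nu$ has residue $\mathbf a_1$. These two observations give
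$$\|\mathbf G_\nu(z)\|\le CM_\nu\quad(|y|\ge\tfrac12),\qquad M_\nu\ge c>0 .\tag{10}$$

*Step 3: decay away from the real axis.* Fix $0<W'<W$, and let
$$\chi(w)=\frac1{W-W'}\int_{W'}^We^{\mathrm j\pi sw}\,ds .$$
Then $\chi(0)=1$. For $\operatorname{Im}w>0$ we have $|\chi(w)|\le1$ and $|\chi(w)|\le Ce^{-\pi W'\operatorname{Im}w}/|w|$. For $y\ge2$, write
$$\frac1{z-\lambda}=\frac{1-\chi(z-\lambda)}{z-\lambda}+\frac{\chi(z-\lambda)}{z-\lambda}.$$
As a function of $\lambda$, the first term belongs to $PW_W$ and has uniformly bounded norm, so (9) applies to it. By the residue theorem, the integral of the second term against $\boldsymbol\mu_\nu$ equals
$$\frac1{2\pi\mathrm j}\oint\frac{\chi(z-\zeta)}{z-\zeta}\,\mathbf G_\nu(\zeta)\,d\zeta,$$
taken over the boundary of the strip $|\operatorname{Im}\zeta|\le1$. Its norm is at most $CM_\nu e^{-\pi W'y}$. For $y\le-2$ we use $\chi(-w)$ instead. Together with (10), this gives
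$$\|\mathbf G_\nu(z)\|/M_\nu\le Ce^{-\pi W'|y|}+C\varepsilon_\nu\qquad(|y|\ge2).\tag{11}$$

*Step 4: counting poles.* Let $P$ be a form of degree $m\ge1$ with $P(\mathbf g)\ne0$, and put $f_\nu=P(\mathbf G_\nu/M_\nu)$. This is a rational function that vanishes at infinity. For large $\nu$, we have $|f_\nu(z_\nu)|\ge|P(\mathbf g)|/2$.

The polynomial $P(\mathbf x+\sum_vs_v\mathbf a_v)$ has degree at most $\deg_{\mathbf a_v}P$ in $s_v$. So the order of the pole of $f_\nu$ at $\lambda$ is at most
$$\sum_{v:\lambda\in\mathcal S_v}\deg_{\mathbf a_v}P .$$
Fix $\Delta>\sum_vd_v\deg_{\mathbf a_v}P$. There is an $L$ such that every half-open real interval of length $L$ contains at most $\Delta L$ poles of $f_\nu$, counted with multiplicity, for every $\nu$. Define the continuous function
$$\varphi_\nu(z)=\frac1L\int_{-L/2}^{L/2}\ln|f_\nu(z+s)|\,ds+\pi\Delta|y| .$$
Let $\mathfrak m$ be length measure on the real axis. The distributional Laplacian of the first term is at least $-2\pi\Delta\mathfrak m$, and that of the second is $2\pi\Delta\mathfrak m$. Hence $\varphi_\nu$ is subharmonic.

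In each horizontal strip, $\varphi_\nu\to-\infty$ as $|t|\to\infty$. For any $Y\ge2$, the maximum principle and (11) therefore give
$$\limsup_{\nu\to\infty}\ \sup_{|y|\le Y}\varphi_\nu\le C+\pi(\Delta-mW')Y,\tag{12}$$
where $C$ does not depend on $Y$.

We next bound the left side of (12) from below. By (10), $\ln|f_\nu|\le C_1$ in the half-plane that contains $z_\nu$ and is bounded by the line $y=y_\nu/2$. The Poisson kernel of this half-plane at $z_\nu$ is at least some $c_L>0$ for $|t-t_\nu|\le L/2$. The Poisson inequality gives
$$c_L\int_{t_\nu-L/2}^{t_\nu+L/2}\big(C_1-\ln|f_\nu(t+\mathrm jy_\nu/2)|\big)\,dt\le C_1-\ln|f_\nu(z_\nu)|\le C .$$
Thus $\varphi_\nu(t_\nu+\mathrm jy_\nu/2)$ is bounded below.

Letting $Y\to\infty$ in (12) now forces $\Delta\ge mW'$. Finally, let $W'\uparrow W$ and $\Delta\downarrow\sum_vd_v\deg_{\mathbf a_v}P$ to obtain (1). ∎

## Appendix B. Proof of Lemma 4

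We use the standard duality with ideals generated by powers of linear forms [15]. For at most $k+2$ vectors in general position, exact results are known [16].

Let $\mathcal P_m$ be the space of forms of degree $m$ in $\boldsymbol\xi\in\mathbb C^k$. Let $J$ be the ideal generated by the forms $f_v=(\mathbf a_v\cdot\boldsymbol\xi)^p$. Under the perfect pairing $(h,P)\mapsto h(\nabla)P$, the annihilator of $J\cap\mathcal P_m$ is $K_{m,p}(\mathbf A)$. Therefore
$$\mathcal P_m=\sum_vf_v\,\mathcal P_{m-p}\qquad\text{whenever }m>\sigma p.\tag{13}$$
Taking $m=p-1$ in the definition of $\sigma$ shows that $\sigma\ge1$. We may assume that $\sigma$ is finite.

*First bound.* After reordering and changing coordinates, we have $f_i=\xi_i^p$ for $i\le k$. The graded algebra $\mathbb C[\boldsymbol\xi]/(f_1,\dots,f_k)$ has the basis $\boldsymbol\xi^\beta$, $\beta\in\{0,\dots,p-1\}^k$. It is zero in degrees at least $kp$.

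By repeated use of (13), this algebra is spanned by products of two factors. One is a basis element of degree at most $\sigma p$. The other is a monomial of degree at most $k$ in $f_{k+1},\dots,f_n$, and there are $\binom nk$ of these. Hence
$$p^k\le\binom nk\,\big|\{\beta:\ \beta_1+\dots+\beta_k\le\sigma p\}\big| .$$
Letting $p\to\infty$ gives
$$\Pr(U_1+\dots+U_k\le\sigma)\ge\binom nk^{-1},$$
where the $U_i$ are independent and uniform on $[0,1]$. If $\sigma<k/2$, Hoeffding's inequality [17] bounds this probability by $\exp(-2(k/2-\sigma)^2/k)$. The first bound follows.

*Second bound.* Put $\ell=\ln(en/k)\ge1$, $\gamma=k/(8\ell)$ and $b=\lfloor\gamma\rfloor$. Suppose that $\sigma<\gamma$. Then $b\ge1$, $k\ge8$ and $\sigma<b+1$.

Applying (13) $b$ times shows that $\mathcal P_{2bp}$ is spanned by products of $b$ generators $f_v$ with elements of $\mathcal P_{bp}$. As $p\to\infty$, the ratio $\dim\mathcal P_{2bp}/\dim\mathcal P_{bp}$ tends to $2^{k-1}$. Since $x\ln(2en/x)$ increases on $(0,2n]$, we obtain
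$$2^{k-1}\le\binom{n+b-1}{b}\le\Big(\frac{2en}{b}\Big)^b\le\Big(\frac{2en}{\gamma}\Big)^\gamma .$$
The logarithm of the right side is
$$\frac k8\Big(1+\frac{\ln(16\ell)}{\ell}\Big)\le\frac k8(1+\ln16)<\frac k2 .$$
But $(k-1)\ln2>k/2$ for $k\ge8$. This contradiction proves that $\sigma\ge\gamma$. ∎

## References

[1] H. Sheng, H. Feng, J. Yu, F. Ji, B. Hu, Sampling theory of jointly bandlimited time-vertex graph signals, arXiv:2508.21412.

[2] F. Grassi, A. Loukas, N. Perraudin, B. Ricaud, A time-vertex signal processing framework, *IEEE Trans. Signal Process.* 66 (2018) 817–829.

[3] F. Ji, W. P. Tay, A Hilbert space theory of generalized graph signal processing, *IEEE Trans. Signal Process.* 67 (2019) 6188–6203.

[4] R. Venkataramani, Y. Bresler, Multiple-input multiple-output sampling: necessary density conditions, *IEEE Trans. Inf. Theory* 50 (2004) 1754–1768.

[5] F. Ji, H. Feng, H. Sheng, W. P. Tay, Sampling theory of bandlimited continuous-time graph signals, arXiv:2010.09952.

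[6] Z. Ni, F. Ji, H. Sheng, H. Feng, B. Hu, Sampling of correlated bandlimited continuous signals by joint time-vertex graph Fourier transform, arXiv:2210.04504.

[7] A. Beurling, P. Malliavin, On the closure of characters and the zeros of entire functions, *Acta Math.* 118 (1967) 79–93.

[8] H. J. Landau, A sparse regular sequence of exponentials closed on large sets, *Bull. Amer. Math. Soc.* 70 (1964) 566–569.

[9] A. Ulanovskii, On Landau's phenomenon in $\mathbb R^n$, *Math. Scand.* 88 (2001) 72–78.

[10] A. Olevskii, A. Ulanovskii, Universal sampling and interpolation of band-limited signals, *Geom. Funct. Anal.* 18 (2008) 1029–1052.

[11] S. Bertolini, E. Florit-Simon, L. Liehr, M. A. Taylor, Universal completeness of exponentials, arXiv:2609.20805.

[12] A. Barhoumi, V. Komornik, M. Mehrenberger, A vectorial Ingham–Beurling theorem, arXiv:0903.3361.

[13] L. Ein, O. Küchle, R. Lazarsfeld, Local positivity of ample line bundles, *J. Differential Geom.* 42 (1995) 193–219.

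[14] J.-P. Kahane, Sur la totalité des suites d'exponentielles imaginaires, *Ann. Inst. Fourier* 8 (1958) 273–275.

[15] J. Emsalem, A. Iarrobino, Inverse system of a symbolic power, I, *J. Algebra* 174 (1995) 1080–1090.

[16] U. Nagel, B. Trok, Interpolation and the weak Lefschetz property, arXiv:1811.02051.

[17] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963) 13–30.
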